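\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{palatino}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ck}{\mathsf{CK}}
\newcommand{\ik}{\mathsf{IK}}
\newcommand{\gk}{\mathsf{GK}}
\newcommand{\tuple}[1]{{\langle #1 \rangle}}
\newcommand{\dep}{\mathrm{dp}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\capped}{\mathsf{Cap}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\wf}{\mathsf{WF}}
\newcommand{\cm}{\mathsf{m}}
\newcommand{\ce}{\mathsf{e}}
\newcommand{\cs}{\mathsf{s}}
\newcommand{\Run}{\mathsf{Run}}
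\newcommand{\Twin}{\mathsf{Twin}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\step}{\rightsquigarrow}

\title{Role Swaps in the Constructive \texorpdfstring{$\mu$}{mu}-calculus:\\ Strictness and Uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often Verifier and Refuter must exchange roles in the evaluation games of the constructive $\mu$-calculus.
The swap number of a sentence is the best bound on these exchanges achieved by an equivalent sentence.
We show that every value in $\omega\cup\{\infty\}$ occurs, so positive fixed-points are more expressive than strictly positive ones.
We then prove that, for each $k\geq 3$, it is undecidable whether the swap number is at most $k$, and that the cost in length of going from $k+1$ swaps to $k$ has no computable bound.
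These results hold over $\ck$-, $\ik$- and $\gk$-models, finite or arbitrary.
Finally, we show that definability with at most $k$ alternations of $\Box$ and $\Diamond$ in the classical $\mu$-calculus is undecidable for each $k\geq 3$.
\end{abstract}

\section{Introduction}
We classify the sentences of the constructive $\mu$-calculus by the number of times the players exchange roles in their evaluation games.
We prove that the resulting hierarchy is strict and that its finite levels do not exhaust the calculus.
We then prove that membership up to equivalence is undecidable at every finite level from three swaps on.

Pacheco~\cite{pacheco} defined evaluation games for the $\mu$-calculus over the constructive modal logic $\ck$, and considered also the intuitionistic and G\"odel--Dummett modal logics $\ik$ and $\gk$.
Since negation normal forms are not available in these logics, Verifier and Refuter are roles, and the players swap them whenever the game enters the antecedent of an implication.
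A bound variable may occur inside antecedents, so a run may contain infinitely many swaps.
This raises a question which, to our knowledge, has not been considered: \emph{if we may replace a sentence by an equivalent one, how many of its swaps can we avoid, and can we find the best replacement?}

The sentences with boundedly many swaps are the \emph{strictly positive} ones, in the usual sense of inductive definitions.
These suffice in the two neighboring settings.
In the classical $\mu$-calculus~\cite{kozen1983}, negation normal form leaves at most one swap, at a proposition.
In intuitionistic logic without modalities, Ruitenburg's theorem~\cite{ruitenburg} implies that fixed-points can be eliminated altogether; see Ghilardi \emph{et al.}~\cite{ggs}.

The classical counterpart of a swap turns out to be an alternation between $\Box$ and $\Diamond$.
Without fixed-points, such alternations correspond to the nested simulations of Groote and Vaandrager~\cite{gv}; see~\cite{aceto} for recent work.
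With fixed-points, the lowest level is the universal fragment, which was characterized by D'Agostino and Hollenberg~\cite{dh} and studied algorithmically by Henzinger \emph{et al.}~\cite{hkm}.
We know of no earlier result on deciding definability at the higher levels.
For many other fragments of the classical $\mu$-calculus, definability is decidable~\cite{fv,lq}.
The closest negative result we know is due to Kuperberg~\cite{kuperberg}: definability of regular languages in positive first-order logic is undecidable.
Membership in the quantifier alternation levels of HyperLTL is also undecidable, but so is satisfiability in that logic~\cite{fortin}.

\subparagraph*{Our contribution}
Our results hold over every class of $\ck$-models which contains certain finite $\gk$-models whose intuitionistic chains have at most two elements.
We first show that, over such a class, the sentence
\[
    \mu X.\,(\Box(\Box X\to B)\to B)
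\]
has no strictly positive equivalent, and that every finite swap number occurs (Theorem~\ref{thm::strict}).
The same models show that the strictly positive fragment lacks Craig interpolation.
This part is an application of nested simulations.

Our main result is Theorem~\ref{thm::main}.
Given $k\geq 3$ and a Turing machine, we build a sentence with at most $k+1$ swaps which can be rewritten with at most $k$ swaps iff the machine halts.
Over $\ck$-models, equivalence of sentences is decidable, so the difficulty lies in the definability problem itself.
Theorem~\ref{thm::classical} transfers the result to the classical $\mu$-calculus.
We do not settle the cases $k\leq 2$, nor whether finiteness of the swap number is decidable.

The reduction uses simulations between sibling worlds to maintain an unreliable queue.
The argument about the queue itself is adapted from Mayr's proof that boundedness of lossy machines is undecidable~\cite{mayr}.
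Faulty channels were encoded in a temporal logic by Ouaknine and Worrell~\cite{ow}.
The link between separation at one level of a hierarchy and membership at the next is familiar from the work of Place and Zeitoun~\cite{pz}.

\section{Role Swaps}
\subsection{Syntax and Semantics}
We follow~\cite{pacheco}.
The \emph{formulas} are given by
\[
    \varphi := P \mid X \mid \bot \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \varphi\to\varphi \mid \Box\varphi \mid \Diamond\varphi \mid \mu X.\varphi \mid \nu X.\varphi,
\]
where, in $\mu X.\varphi$ and $\nu X.\varphi$, each free occurrence of $X$ in $\varphi$ lies in an even number of antecedents.
We write $\neg\varphi$ for $\varphi\to\bot$.
A \emph{sentence} has no free variables.
It is \emph{well-named} if each of its variables is bound once and occurs once, with a modality between the binder and the occurrence.

A \emph{$\ck$-model}~\cite{mdp} is a tuple $M=\tuple{W,W^\bot,\preceq,R,V}$, where $\preceq$ is a preorder on $W$, $R$ is a binary relation on $W$, the set $W^\bot$ of fallible worlds is closed under both relations, and each $V(P)$ is a $\preceq$-upward closed set containing $W^\bot$.
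We put $\|P\|=V(P)$ and $\|\bot\|=W^\bot$, read $\land$ and $\lor$ as intersection and union, and let:
\begin{itemize}
    \item $w\models\varphi\to\psi$ iff every $v\succeq w$ satisfying $\varphi$ satisfies $\psi$;
    \item $w\models\Box\varphi$ iff $u\models\varphi$ whenever $w\preceq vRu$; and
    \item $w\models\Diamond\varphi$ iff every $v\succeq w$ has an $R$-successor satisfying $\varphi$.
\end{itemize}
The binders $\mu$ and $\nu$ denote least and greatest fixed-points in $\mathcal{P}(W)$, which are the limits of the usual approximants.
By induction, truth sets and approximants are upward closed whenever the values of the free variables are.
We call this \emph{persistence}.

An \emph{$\ik$-model} is a $\ck$-model with $W^\bot=\emptyset$ in which $w'\succeq wRv$ implies $w'Rv'\succeq v$ for some $v'$, and $wRv\preceq v'$ implies $w\preceq w'Rv'$ for some $w'$.
It is a \emph{$\gk$-model} if, in addition, any two worlds above a common world are $\preceq$-comparable.

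A \emph{Kripke structure} $K=\tuple{W,R,V}$ is a $\ck$-model where $\preceq$ is equality and $W^\bot=\emptyset$.
Here the semantics is classical.
We use two standard facts about the classical $\mu$-calculus, with one or several modalities: satisfiability is decidable, and every satisfiable sentence has a finite model~\cite{kozen1988,se}.

\subsection{Swap Numbers}
In the evaluation game $\mathcal{G}(M,w\models\varphi)$ of~\cite{pacheco}, the players move through the model while walking through the syntax tree of $\varphi$.
They go from a formula to an immediate subformula, possibly through an auxiliary position, or from a variable back to its binder.
They swap roles exactly when they go from an implication to its antecedent.
We need nothing else about these games.

\begin{definition}
The \emph{swap depth} $\dep(\varphi)\in\omega\cup\{\infty\}$ is $0$ for propositions, variables and $\bot$.
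It is unchanged by modalities and binders, and it is the maximum of the two depths for $\land$ and $\lor$.
For implications,
\[
    \dep(\varphi\to\psi):=
    \begin{cases}
        \max\{\dep(\varphi)+1,\dep(\psi)\} & \text{if $\varphi$ is a sentence;}\\
        \infty & \text{otherwise.}
    \end{cases}
\]
A sentence is \emph{strictly positive} iff its swap depth is finite.
\end{definition}

\begin{proposition}
If $\varphi$ is a well-named sentence, then $\dep(\varphi)$ is the largest number of swaps in a run of an evaluation game for $\varphi$.
\end{proposition}
\begin{proof}
A run which enters a subformula without free variables never leaves it.
So no run has more than $\dep(\varphi)$ swaps.
Conversely, over a single reflexive world, every walk through the syntax tree is followed by some run.
If $\dep(\varphi)$ is finite, we walk to a most deeply nested antecedent.
Otherwise, some variable is free in an antecedent, and we cycle forever between this variable and its binder.
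\end{proof}

\begin{definition}
Let $\cls$ be a class of $\ck$-models.
The \emph{swap number} $\sw_\cls(\varphi)$ of a sentence $\varphi$ is the least swap depth of a sentence which has the same truth set as $\varphi$ in every model in $\cls$.
\end{definition}
Our upper bounds will be witnessed by well-named sentences, while our lower bounds apply to all sentences.
So the results do not change if we require well-naming in this definition.

Fix a proposition $B$.
As in Friedman's translation~\cite{friedman}, it will stand in for $\bot$.

\begin{definition}
Given a Kripke structure $K$, the \emph{capped model} $K^\top$ is obtained by adding a world $t$ with $w\preceq t$ and $wRt$ for all $w$, including $w=t$.
All propositions hold at $t$, the proposition $B$ is made false elsewhere, and no world is fallible.
Let $\capped$ be the class of finite capped models.
A class of $\ck$-models is \emph{rich} iff it contains $\capped$.
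\end{definition}
Capped models are $\gk$-models: in the two confluence conditions, take $v'=t$ and $w'=w$, respectively.
Hence the classes of $\ck$-, $\ik$- and $\gk$-models are rich, as are their restrictions to finite models.

\section{Transfer to Kripke Structures}
In this section, we reduce upper and lower bounds on swap numbers to statements about Kripke structures.

\subsection{Upper Bounds}
Abbreviate $\nu X.(\chi\land\Box X)$ by $\Box^*\chi$ and $\mu X.\Box X$ by $\wf$.
In a Kripke structure, $\Box^*\chi$ says that $\chi$ holds at all worlds reachable in zero or more steps, and $\wf$ says that no infinite path starts at the current world.

\begin{definition}
Let $\A_0$ be the set of sentences generated from $\top$, $\bot$, $\wf$ and the propositions other than $B$ by $\land$, $\lor$, $\Box$ and $\Box^*$.
The set $\A_{k+1}$ is defined in the same way, with the negations of the members of $\A_k$ as further generators.
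Let $\E_k$ be the set of negations of members of $\A_k$.
\end{definition}
We evaluate these sentences only in Kripke structures.
Accordingly, we treat $\Diamond$, $\to$ and $\leftrightarrow$ in them as classical abbreviations, and we identify them up to De Morgan's laws and double negation.
Then $\E_k$ is closed under $\land$, $\lor$ and $\Diamond$, and $\A_k\cup\E_k\subseteq\A_{k+1}\cap\E_{k+1}$.

Given a $\ck$-model $M$, let $M^\flat$ be the Kripke structure $\tuple{W,S,V}$, where $wSu$ iff $u\notin V(B)$ and there are $v,v'$ with $w\preceq vRv'\preceq u$.

\begin{lemma}\label{lem::upper}
From $\chi\in\A_k$ we can compute a well-named $\Diamond$-free sentence $\chi^\sharp$ with $\dep(\chi^\sharp)\leq k$ such that, for every $\ck$-model $M$ and world $w$,
\[
    M,w\models\chi^\sharp \iff M^\flat,w\models\Box\chi.
\]
In particular, if $w$ is a world of a Kripke structure $K$, then $K^\top,w\models\chi^\sharp$ iff $K,w\models\Box\chi$.
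\end{lemma}
\begin{proof}
A \emph{$k$-clause} is a pair $(\Gamma,\Delta)$ of finite sets of $\Diamond$-free sentences, of swap depth less than $k$ in $\Gamma$ and at most $k$ in $\Delta$.
It \emph{holds} at a world of $M$ iff some member of $\Gamma$ is false there or some member of $\Delta$ is true there.
A \emph{$k$-presentation} of $\chi$ is a finite set of $k$-clauses such that, for all $M$ and $w$, they all hold at $w$ iff $M^\flat,w\models\chi$.

Given such a presentation, let $\delta_\chi$ be the conjunction, over its clauses, of
\[
    \textstyle\bigwedge\Gamma\to(B\lor\bigvee\Delta).
\]
We omit the antecedent if $\Gamma$ is empty, and we take $\nu Y.\Box Y$ if there are no clauses.
Then $\dep(\delta_\chi)\leq k$.
By persistence, $M,v\models\delta_\chi$ iff $M^\flat,u\models\chi$ for all $u\succeq v$ outside $V(B)$.
Similarly, if $X$ denotes an upward closed set, then $M,v\models X\lor B$ iff all $u\succeq v$ outside $V(B)$ are in that set.
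It follows that
\[
    \Box\delta_\chi,\qquad \nu X.\Box(\delta_\chi\land(X\lor B)),\qquad \mu X.\Box(X\lor B)
\]
have the same truth sets in $M$ as $\Box\chi$, $\Box\Box^*\chi$ and $\wf$ have in $M^\flat$, respectively.
For the last two, note that $\Box\Box^*\chi$ is equivalent to $\nu X.\Box(\chi\land X)$, and that the approximants on both sides agree stage by stage, being upward closed.

We now obtain a $k$-presentation of each $\chi\in\A_k$ by induction on $k$ and $\chi$.
Propositions, $\top$ and $\bot$ are immediate, and for $\land$ and $\lor$ we use distributivity.
The sentences displayed above handle $\Box\chi$, $\wf$, and $\Box^*\chi\equiv\chi\land\Box\Box^*\chi$.
If $\chi\in\A_{k-1}$, the truth set of $\neg\chi$ in $M^\flat$ is a Boolean combination of truth sets in $M$ of sentences of depth less than $k$, and we put this combination in conjunctive normal form.

Let $\chi^\sharp$ be $\Box\delta_\chi$ with its bound variables renamed apart.
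The last claim holds because the worlds of $K$ have the same successors in $(K^\top)^\flat$ as in $K$, and $B$ does not occur in $\chi$.
\end{proof}

\subsection{Lower Bounds}
In a capped model, diamonds carry no information.

\begin{lemma}\label{lem::elim}
From a sentence $\varphi$ we can compute a sentence $\varphi^\circ$ without $\Diamond$ and $B$ such that $\dep(\varphi^\circ)\leq\dep(\varphi)$ and, for every Kripke structure $K$ and world $w$ of $K$, we have $K^\top,w\models\varphi$ iff $K,w\models\varphi^\circ$.
\end{lemma}
\begin{proof}
The upward closed subsets of $K^\top$ are the empty set and the sets containing $t$.
Consider a formula $\psi$ and an assignment of such sets to its free variables, and let $e$ be the set of variables whose value contains $t$.
Since $\{t\}$ is closed under $\preceq$ and $R$, the truth value of $\psi$ at $t$ can be computed from $\psi$ and $e$.
If it is false, put $\psi^e:=\bot$.
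If it is true, put
\begin{gather*}
    B^e:=\bot,\qquad P^e:=P\ \ (P\neq B),\qquad X^e:=X,\\
    (\Diamond\alpha)^e:=\nu Y.\Box Y,\qquad (\eta X.\alpha)^e:=\eta X.\alpha^{e\cup\{X\}}\ \ (\eta\in\{\mu,\nu\}),
\end{gather*}
and let $(\cdot)^e$ commute with $\land$, $\lor$, $\to$ and $\Box$.
This preserves positivity and does not increase the swap depth.

We show by induction that $\|\psi\|^{K^\top}\setminus\{t\}=\|\psi^e\|^K$, where the assignment on the right is restricted to $K$.
If $\psi$ is false at $t$, it is false everywhere by persistence.
So suppose it is true at $t$.
The atomic cases, $\land$ and $\lor$ are immediate.
For $\to$ and $\Box$, the part of the truth condition concerning $t$ is satisfied, and what remains is the classical condition.
If $\psi=\Diamond\alpha$, then $t\models\alpha$, so $\psi$ holds everywhere.
If $\psi=\eta X.\alpha$, then $\alpha$ holds at $t$ whenever the value of $X$ contains $t$.
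By the induction hypothesis, for a set $U$ of worlds of $K$, the set $U\cup\{t\}$ is a fixed-point of $\alpha$ iff $U$ is a fixed-point of $\alpha^{e\cup\{X\}}$.
As $\|\psi\|^{K^\top}$ contains $t$, it is the least or greatest fixed-point of this form, as required.

Put $\varphi^\circ:=\varphi^\emptyset$.
\end{proof}

We next recall nested simulations~\cite{gv}, indexing them by the number of swaps.

\begin{definition}
A relation $Z$ on a Kripke structure is a \emph{simulation} iff, whenever $xZy$, every proposition true at $y$ is true at $x$, and for every successor $x'$ of $x$ there is a successor $y'$ of $y$ with $x'Zy'$.
Let $\lesssim_0$ be the largest simulation, and let $\lesssim_{k+1}$ be the largest simulation whose converse is contained in $\lesssim_k$.
\end{definition}
By induction on $k$, we have ${\lesssim_{k+1}}\subseteq{\lesssim_k}$.
Adding worlds to a structure without changing the successors of the old worlds does not change these relations on the old worlds.

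\begin{lemma}\label{lem::preserve}
Let $\varphi$ be a $\Diamond$-free sentence with $\dep(\varphi)\leq k$.
If $x\lesssim_k y$ and $y\models\varphi$ in a Kripke structure, then $x\models\varphi$.
\end{lemma}
\begin{proof}
We show, by induction on $k$ and then on formulas of depth at most $k$, that truth sets are closed downwards under $\lesssim_k$ when the values of the free variables are.
For propositions and $\Box$, this holds because $\lesssim_k$ is a simulation.
Unions and intersections preserve the property, which covers $\land$, $\lor$ and, through approximants, the fixed-points.
Finally, suppose $x\lesssim_k y$, $y\models\alpha\to\beta$ and $x\models\alpha$.
Here $\alpha$ is a sentence of depth at most $k-1$ and $y\lesssim_{k-1}x$, so $y\models\alpha$.
Hence $y\models\beta$, and so $x\models\beta$.
\end{proof}

\begin{lemma}\label{lem::lower}
Let $\cls$ be rich and let $x\lesssim_k y$ in a possibly infinite Kripke structure $K$.
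If a sentence $\varphi$ is true at $y$ and false at $x$ in $K^\top$, then $\sw_\cls(\varphi)>k$.
\end{lemma}
\begin{proof}
Suppose $\psi$ is equivalent to $\varphi$ over $\cls$ and $\dep(\psi)\leq k$.
Then $\psi^\circ$ and $\varphi^\circ$ agree on finite Kripke structures, and so on all of them by the finite model property.
Thus $\psi^\circ$ is true at $y$ and false at $x$, contradicting Lemma~\ref{lem::preserve}.
\end{proof}

All our nested simulations will come from the following lemma.

\begin{lemma}\label{lem::add}
Let $Z$ be a simulation which relates only worlds satisfying the same propositions.
Suppose that, whenever $xZy$ and $y'$ is a successor of $y$, some successor $x'$ of $x$ satisfies $x'Zy'$ or $y'\lesssim_k x'$.
Then $Z\subseteq{\lesssim_{k+1}}$.

In particular, $x\lesssim_{k+1}y$ holds if $x$ and $y$ satisfy the same propositions, every successor of $x$ is a successor of $y$, and every other successor $y'$ of $y$ satisfies $y'\lesssim_k x'$ for some successor $x'$ of $x$.
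\end{lemma}
\begin{proof}
By assumption, $Y:=Z^{-1}\cup{\lesssim_k}$ is a simulation, and $Z\subseteq{\lesssim_0}$.
Suppose $Z\subseteq{\lesssim_j}$ with $j\leq k$.
We claim that $Y\subseteq{\lesssim_j}$.
This is clear if $j=0$.
If $j>0$, both $Z$ and the converse of $\lesssim_k$ are contained in $\lesssim_{j-1}$, so $Y^{-1}\subseteq{\lesssim_{j-1}}$ and the claim follows.
Hence $Z^{-1}\subseteq{\lesssim_j}$, and so $Z\subseteq{\lesssim_{j+1}}$.
For the last statement, let $Z$ be the identity together with $(x,y)$.
\end{proof}

Suppose $a_j\lesssim_j b_j$.
The \emph{ladder} over this pair consists of new worlds $a_{i+1}$ and $b_{i+1}$, for $i\geq j$, at which all propositions are false.
The only successor of $a_{i+1}$ is $b_i$, and the successors of $b_{i+1}$ are $a_i$ and $b_i$.
By Lemma~\ref{lem::add} and induction, for all $i\geq j$,
\begin{equation}\label{eq::ladder}
    a_i\lesssim_i b_i, \qquad\text{and hence}\qquad b_{i+1}\lesssim_i a_{i+1}.
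\end{equation}
Moreover, for every sentence $\chi$,
\begin{equation}\label{eq::climb}
    \text{if $b_i\models\chi$ and $a_i\not\models\chi$, then $a_{i+1}\models\Box\chi$ and $b_{i+1}\not\models\Box\chi$.}
\end{equation}

\section{Strictness}
In this section, we show that no bound on the number of swaps suffices.
Define
\[
    \sigma_0:=B,\qquad \sigma_{k+1}:=\Box\sigma_k\to B,\qquad \sigma_\infty:=\mu X.\,(\Box(\Box X\to B)\to B).
\]

\begin{theorem}\label{thm::strict}
If $\cls$ is rich, then $\sw_\cls(\sigma_k)=k$ for all $k\in\omega\cup\{\infty\}$.
In particular, $\sigma_\infty$ is not equivalent over $\cls$ to any strictly positive sentence.
\end{theorem}
\begin{proof}
As $\dep(\sigma_k)=k$, we only need lower bounds.
Let $a_0$ have no successor and let $b_0$ have the single successor $a_0$, with all propositions false at both.
Then $a_0\lesssim_0 b_0$.
Let $L$ consist of these two worlds and the ladder over them.
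We evaluate sentences in $L^\top$, where every $\sigma_k$ holds at $t$.
Below, successors are taken in $L$.

A world of $L$ satisfies $\sigma_{k+1}$ iff one of its successors falsifies $\sigma_k$.
By induction, $\sigma_{k+1}$ is true at $b_k$ and false at $a_k$.
So $\sw_\cls(\sigma_{k+1})>k$ by \eqref{eq::ladder} and Lemma~\ref{lem::lower}.

Call a world of $L$ \emph{full} iff all its successors satisfy $\sigma_\infty$.
By the fixed-point equation, a world of $L$ satisfies $\sigma_\infty$ iff it has a full successor.
By induction on $k$, the world $a_k$ is full and falsifies $\sigma_\infty$, while $b_k$ is not full and satisfies $\sigma_\infty$.
So $\sw_\cls(\sigma_\infty)>k$ for all $k\in\omega$.
\end{proof}

Unboundedly many swaps may be needed even to interpolate between strictly positive sentences.

\begin{corollary}
There are sentences $\varphi$ and $\psi$ of swap depth at most $2$ such that $\varphi\to\psi$ is valid over $\ck$-models but has no strictly positive Craig interpolant over any rich class.
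\end{corollary}
\begin{proof}
Let $\kappa(P):=\wf\land\Box^*(P\leftrightarrow\neg\Box P)$, which is in $\A_1$.
By well-founded induction, $\kappa(P)\land\kappa(P')$ implies $P\leftrightarrow P'$ in Kripke structures.
Put $\varphi:=(\kappa(P)\land P)^\sharp$ and $\psi:=(\kappa(P')\to P')^\sharp$.
By Lemma~\ref{lem::upper}, $\varphi\to\psi$ is valid.

An interpolant $\lambda$ contains no proposition other than $B$.
Fix $k$, cut $L$ off above the index $k+1$, and make $P$ and $P'$ true exactly at the worlds $b_i$.
Then $\kappa(P)$ and $\kappa(P')$ hold everywhere.
In the resulting finite capped model, $\varphi$ is true at $a_{k+1}$ and $\psi$ is false at $b_{k+1}$.
So $\lambda$ is true at $a_{k+1}$ and false at $b_{k+1}$, and this remains so when we restore the valuation of $L$.
By \eqref{eq::ladder} and Lemma~\ref{lem::lower}, $\dep(\lambda)>k$.
\end{proof}

\section{Undecidability}
In this section, we prove our main result.
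It will be assembled from Lemmas~\ref{lem::machine}, \ref{lem::bounded} and~\ref{lem::unbounded}.

\begin{theorem}\label{thm::main}
From an integer $k\geq 3$ and a Turing machine $\mathcal{M}$, we can compute a well-named $\Diamond$-free sentence $\varphi$ with $\dep(\varphi)\leq k+1$ such that:
\begin{itemize}
    \item if $\mathcal{M}$ halts on the empty input, then $\varphi$ is equivalent over all $\ck$-models to a well-named sentence of swap depth at most $k$; and
    \item otherwise, $\varphi$ is not equivalent over $\capped$ to any sentence of swap depth at most $k$.
\end{itemize}
Hence, for every rich class $\cls$ and every integer $k\geq 3$, it is undecidable whether a given sentence $\varphi$ satisfies $\sw_\cls(\varphi)\leq k$.
\end{theorem}

We first describe the idea.
A path in a Kripke structure will spell a computation backwards.
Each position of the computation has a pointer to an earlier position.
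This pointer is recorded on a marked copy of the rest of the path, as the place where the copy ``expires''.
If the marked successors of a world simulate its unmarked ones, then each copy must expire no later than the copies which branch off further along the path.
So the pointers do not cross, and they behave like a lossy queue.

We approximate this simulation condition by sentences $\Dom_N\in\A_2$, which test it on paths of length at most $N$.
One sentence $\Twin\in\A_3$ implies all these approximations.
If the queue is bounded, some $\Dom_N$ separates $\Twin$ from our encoding of long computations, and this saves a swap.
If the queue is unbounded, a nested simulation shows that the swap cannot be saved.

\subsection{Pointer Systems}
\begin{definition}
A \emph{pointer system} is a tuple $\mathcal{S}=\tuple{Q,\iota,D,\step,\rhd}$, where $Q$ is a finite set of states, $\iota\in Q$, $D\subseteq Q\setminus\{\iota\}$, and $\step$ and $\rhd$ are binary relations on $Q$.
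We require that $q\step\iota$ holds for no $q$, and that $q\rhd q'$ holds for no $q,q'\in D$.

A \emph{computation} is a sequence $\iota=q_0\step q_1\step\cdots\step q_T$ together with a non-decreasing function $f:\{0,\dots,T\}\to\omega$ such that $f(0)=0$ and
\[
    f(j)<j \quad\text{and}\quad q_j\rhd q_{f(j)} \qquad\text{for } 1\leq j\leq T.
\]
Its \emph{lag} at $j$ is $j-f(j)$.
Its \emph{tail} is the length of its longest suffix of states in $D$.
The system is \emph{$N$-bounded} iff, in every computation, the tail and all lags are at most $N$.
It is \emph{unbounded} iff it has computations with arbitrarily large tails.
\end{definition}

The next lemma adapts Mayr's argument~\cite{mayr}: a machine is restarted with one more cell each time it runs out of space.

\begin{lemma}\label{lem::machine}
From a Turing machine $\mathcal{M}$ we can compute a pointer system which is $N$-bounded for some $N$ if $\mathcal{M}$ halts on the empty input, and unbounded otherwise.
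\end{lemma}
\begin{proof}
We may assume that $\mathcal{M}$ is deterministic, works on a one-way infinite tape which it never leaves on the left, and visits every cell if it does not halt.
We write configurations on $n$ cells as words of length $n$ over an alphabet $\Sigma$, with one letter carrying the head and the control state.
Let $c_n$ be the initial configuration on $n$ cells.

A \emph{cell} is a pair in $(\Sigma\cup\{-\})\times\Sigma$.
For a word $r$ of cells, let $\mathrm{in}(r)$ and $\mathrm{out}(r)$ be its first and second tracks, with $-$ deleted.
We call $r$:
\begin{itemize}
    \item a \emph{step row} iff it contains no $-$, $\mathrm{in}(r)$ is a configuration, and $\mathrm{out}(r)$ is the next configuration;
    \item a \emph{restart row} iff $-$ occurs exactly in its last cell, $\mathrm{in}(r)$ is a configuration whose next move leaves it on the right, and $\mathrm{out}(r)=c_{|r|}$.
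\end{itemize}
Consider the regular language of all words
\[
    \#\,r_1\,\#\,r_2\,\#\cdots\#\,r_l\,\#\,\dagger^n \qquad (l\geq 1,\ n\geq 0),
\]
where $r_1=(-,c_1)$ and each later $r_i$ is a step row or a restart row.
Take a partial deterministic automaton which, started after the first $\#$, can read exactly the prefixes of these words, and whose initial state $z_0$ has no incoming transition.
Call a letter \emph{advancing} iff it is $\dagger$ or a cell without $-$.

The states of the pointer system are the tuples $(x,z,\epsilon,\zeta)$ of a letter, an automaton state and two bits.
Let $\iota:=(\#,z_0,0,0)$, and let $D$ consist of the states with letter $\dagger$.
For $q=(x,z,\epsilon,\zeta)$ and $q'=(x',z',\epsilon',\zeta')$, put $q\step q'$ iff the automaton goes from $z$ to $z'$ on $x'$, $\epsilon'\neq\epsilon$, and $\zeta'\neq\zeta$ in case $x'$ is advancing.
Put $q\rhd q'$ iff $\zeta=\epsilon'$ and the following hold:
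\begin{itemize}
    \item if $x=\#$, then $x'=\#$;
    \item if $x=\dagger$, then $x'\neq\dagger$; and
    \item if $x=(a,b)$ with $a\in\Sigma$, then $x'$ is a cell with second component $a$.
\end{itemize}
In a computation, the two bits at position $j$ are the parities of $j$ and $f(j)$.
So $f(j)>f(j-1)$ whenever the letter at position $j$ is advancing.

Suppose $\mathcal{M}$ does not halt.
Then there is an infinite sequence of rows with $\mathrm{in}(r_{i+1})=\mathrm{out}(r_i)$, and their lengths tend to infinity.
Consider the word $\#r_1\#\cdots\#r_l\#\dagger^{|r_l|}$.
Let each $\#$ but the first point to the previous one.
Let the $j$th advancing cell of $r_{i+1}$ point to the $j$th cell of $r_i$, and let the $j$th $\dagger$ point to the $j$th cell of $r_l$.
At a cell with $-$, keep the previous pointer.
The pointer grows by exactly one at advancing letters, so this gives a computation, with tail $|r_l|$.

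Suppose now that $\mathcal{M}$ halts without leaving its first $n_0\geq 1$ cells.
Take any computation, and let $0=h_0<\dots<h_l$ be the positions of $\#$ in it.
If $l\geq 1$, then $f(h_1)=h_0$.
For $1\leq i<l$, the row $r_{i+1}$ contains an advancing letter, so $f(h_{i+1})>f(h_i)$.
By induction, $f(h_i)=h_{i-1}$ for $1\leq i\leq l$.
Thus the advancing cells of $r_{i+1}$ point, in strictly increasing order, to cells of $r_i$, and $\mathrm{in}(r_{i+1})$ is a scattered subword of $\mathrm{out}(r_i)$.
In particular, $|r_{i+1}|\leq|r_i|$ for a step row and $|r_{i+1}|\leq|r_i|+1$ for a restart row.
In both cases, equality implies $\mathrm{in}(r_{i+1})=\mathrm{out}(r_i)$.

We claim that $|r_i|\leq n_0$ for all $i\leq l$.
Otherwise, the first longer row $r_i$ is a restart row of length $n_0+1$, and $|r_{i-1}|=n_0$.
Let $r_g$ be the last row before $r_i$ which is not a step row.
The lengths of $r_g,\dots,r_{i-1}$ are non-increasing and at most $n_0$, so they all equal $n_0$.
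These rows therefore follow the true run of $\mathcal{M}$ from $\mathrm{out}(r_g)=c_{n_0}$ to $\mathrm{in}(r_i)$.
This run then leaves the first $n_0$ cells, a contradiction.

So the lag at each $h_i$ is at most $n_0+1$.
After $h_i$ and before the next $\#$, if there is one, at most one letter is not advancing.
The lag grows by at most one at that letter and does not grow at the others.
Hence all lags are at most $n_0+2$.
Finally, the letters $\dagger$ have distinct pointers in the interval $(h_{l-1},h_l]$, so the tail is at most $n_0+1$.
\end{proof}

\subsection{The Encoding}
Fix a pointer system $\mathcal{S}$.
Our \emph{colors} are the states $q\in Q$ and three further symbols: $\cm$ (marked), $\ce$ (expired) and $\cs$ (spine).
For each color $c$ we take a proposition $P_c\neq B$, and we write $c$ for $\neg P_c$.
Thus colors are in $\E_0$, and their Boolean combinations are in $\A_1\cap\E_1$.
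If all other propositions are false, the condition on propositions in a simulation says that every color of $x$ is a color of $y$.

Let $\tgt_q:=\bigvee\{q'\mid q\rhd q'\}$.
Let $\Run:=\neg\cm\land\cs\land\Box^*\xi$, where $\xi$ is the conjunction of:
\begin{enumerate}
    \item[(R1)] exactly one color from $Q$ holds, and $\iota\to\ce$;
    \item[(R2)] $(\neg\cm\land\cs)\to\big(\bigvee D\land\Diamond(\neg\cm\land\cs)\land\Diamond(\neg\cm\land\neg\cs)\big)$;
    \item[(R3)] $(\neg\cm\land q)\to\big(\Diamond\neg\cm\land\Box\bigvee\{p\mid p\step q\}\big)$, for each $q\neq\iota$;
    \item[(R4)] $\neg\cs\to\wf$; and
    \item[(R5)] $(\neg\cm\land q)\to\Box\Big(\cm\to\big((\ce\to\tgt_q)\land\Box^*(\neg\ce\to\Box(\ce\to\tgt_q))\big)\Big)$, for each $q$.
\end{enumerate}
Each conjunct is built by $\land$ and $\lor$ from members of $\A_1\cup\E_1$, so $\Run\in\A_2$.

Let $\Phi_N\subseteq\E_0$ be the finite set of sentences
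\[
    p_0\land\Diamond(p_1\land\Diamond(\cdots\land\Diamond(p_n\land\ce)\cdots)),\qquad 0\leq n\leq N,\quad p_0,\dots,p_n\in Q,
\]
where for $n=0$ we mean $p_0\land\ce$.
Let $\tau$ range over the conjunctions which say, for each color, whether it holds.
Define
\begin{align*}
    \theta_N &:= \textstyle\bigwedge_{\alpha\in\Phi_N}\big(\Diamond\alpha\to\Diamond(\cm\land\alpha)\big),\\
    \Dom_N &:= \Box^*\textstyle\bigwedge_\tau\big(\Diamond\tau\to\Diamond(\tau\land\theta_N)\big),\\
    \Twin &:= \Box^*\textstyle\bigwedge_\tau\big(\Diamond\tau\to\Diamond(\tau\land\Box\cm)\big).
\end{align*}
Since $\theta_N\in\E_1$, we have $\Dom_N\in\A_2$.
Since $\Box\cm\in\A_1\subseteq\E_2$, we have $\Twin\in\A_3$.
As $\Box\cm$ implies $\theta_N$, the sentence $\Twin$ implies $\Dom_N$ for every $N$.

\subsection{Bounded Systems}
\begin{lemma}\label{lem::bounded}
If $\mathcal{S}$ is $N$-bounded, then $\Run\land\Dom_N$ holds at no world of any Kripke structure.
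\end{lemma}
\begin{proof}
Suppose it holds at $w$.
We choose a path of unmarked worlds starting from $w$.
By $\Dom_N$, each time we choose a successor, we may replace it by one with the same colors which satisfies $\theta_N$, and we always do so.
By (R2), we can take $N+1$ steps through worlds colored $\cs$, and then one step to a world not colored $\cs$.
By (R3), we can continue until we meet the color $\iota$.
By (R4), this happens after finitely many steps.

Omit $w$ and write the path as $v_T,v_{T-1},\dots,v_0$.
Let $q_j$ be the state coloring $v_j$.
Then $q_0=\iota$, the states $q_{T-N},\dots,q_T$ are in $D$ by (R2), and $q_{j-1}\step q_j$ by (R3).
For $i\leq j$, let
\[
    \alpha(j,i):=q_j\land\Diamond(q_{j-1}\land\Diamond(\cdots\land\Diamond(q_i\land\ce)\cdots)).
\]
We define $f(j)$ by recursion so that $q_0,\dots,q_j$ and $f$ form a computation and $v_j\models\alpha(j,f(j))$.
By (R1), we can start with $f(0):=0$.

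Suppose $f(0),\dots,f(j-1)$ are defined.
As $\mathcal{S}$ is $N$-bounded, the sentence $\alpha(j-1,f(j-1))$ is in $\Phi_N$.
It holds at the successor $v_{j-1}$ of $v_j$, and $v_j\models\theta_N$.
So there is a path
\[
    v_j,\ z_{j-1},\ z_{j-2},\ \dots,\ z_{f(j-1)}
\]
in which $z_{j-1}$ is marked, each $z_i$ is colored $q_i$, and the last world is colored $\ce$.
Let $f(j)$ be the largest $i$ such that $z_i$ is colored $\ce$.
Then $f(j-1)\leq f(j)<j$ and $v_j\models\alpha(j,f(j))$.
By (R5) at $v_j$, the world $z_{f(j)}$ satisfies $\tgt_{q_j}$.
By (R1), its only state is $q_{f(j)}$, so $q_j\rhd q_{f(j)}$.

For $j=T$ we obtain a computation with tail at least $N+1$, a contradiction.
\end{proof}

\subsection{Unbounded Systems}
\begin{lemma}\label{lem::unbounded}
If $\mathcal{S}$ is unbounded, then some Kripke structure has worlds $x\lesssim_2 y$ such that $x\models\Run$ and $y\models\Twin\land\neg\Run$.
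\end{lemma}
\begin{proof}
By K\"onig's Lemma, there are $p_0,p_1,\ldots\in D$ such that, for each $n\geq 1$, some computation $q^n_0,\dots,q^n_{T_n}$, with pointer function $f_n$, ends in $p_{n-1},\dots,p_0$.
Note that $T_n\geq n$, as $\iota\notin D$.
We build the structure in three stages.
Propositions not associated with colors are false everywhere.

\emph{The tree.}
Take an infinite path $s_0,s_1,\dots$, called the spine, and color $s_i$ with $\cs$ and $p_i$.
For each $n\geq 1$, attach to $s_{n-1}$ a new finite path whose worlds are colored $q^n_{T_n-n},\dots,q^n_0$.
Color its last world also with $\ce$.
Call the resulting tree $\mathcal{T}$.
Its $n$th finite branch, read from the leaf to $s_0$, spells the $n$th computation.
For $u$ on this branch, let $\pos_n(u)$ be the distance from $u$ to the leaf.

\emph{The marked copies.}
For each $u\in\mathcal{T}$ and each proper descendant $v$ of $u$ in $\mathcal{T}$, add a world $(u,v)$.
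Add an edge from $u$ to $(u,v)$ when $v$ is a child of $u$, and from $(u,v)$ to $(u,v')$ when $v'$ is a child of $v$.
The world $(u,v)$ is marked, has the state of $v$, and is colored $\cs$ iff $v$ is.
If $v$ is on the spine, then $(u,v)$ is not colored $\ce$.
Otherwise, $v$ lies on the $n$th branch for a unique $n$, and we stipulate that
\begin{equation}\label{eq::expire}
    (u,v)\text{ is colored }\ce \iff \pos_n(v)\leq f_n(\pos_n(u)).
\end{equation}
In fact, \eqref{eq::expire} also holds when $v$ is a spine world on the $n$th branch.
In that case $u$ is on the spine too, so its state is in $D$.
Its pointer then leads to a state outside $D$, and hence below the spine.

We check that $s_0\models\Run$.
Conditions (R1)--(R4) follow directly from the construction.
For (R1), note that $\iota$ colors only the leaves and their copies, and these are all colored $\ce$.
For (R5), let $u\in\mathcal{T}$ have state $q$.
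The worlds reachable through its marked successors are the worlds $(u,v)$.
Suppose $(u,v)$ is colored $\ce$, with $v$ on the $n$th branch, and that it is a successor of $u$ or of a world $(u,v')$ not colored $\ce$.
By \eqref{eq::expire}, and since $f_n(\pos_n(u))<\pos_n(u)$, we get $\pos_n(v)=f_n(\pos_n(u))$.
So $(u,v)\models\tgt_q$.

Next, consider all the pairs
\[
    \big(v,(u,v)\big)\qquad\text{and}\qquad\big((u',v),(u,v)\big),\quad\text{with $u$ a proper ancestor of $u'$}.
\]
They form a simulation.
Indeed, every successor of the left component is $v'$, $(v,v')$ or $(u',v')$ for some child $v'$ of $v$, and it is matched by $(u,v')$.
The only color which needs checking is $\ce$.
For pairs of the first kind, all copies of a leaf are colored $\ce$.
For pairs of the second kind, we use \eqref{eq::expire} and the fact that $f_n$ is non-decreasing.
Therefore
\begin{equation}\label{eq::dominate}
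    v\lesssim_0(u,v).
\end{equation}

\emph{The twins.}
For each $u\in\mathcal{T}$, add worlds $u^-$ and $u^+$ with the colors of $u$.
With $v$ ranging over the children of $u$ in $\mathcal{T}$, the successors are as follows:
\[
    \begin{array}{c|l}
        \text{world} & \text{successors}\\ \hline
        u^- & (u,v)\\
        u & (u,v),\ v\\
        u^+ & (u,v),\ v^+,\ v^-
    \end{array}
\]
By \eqref{eq::dominate} and the last statement of Lemma~\ref{lem::add}, $u^-\lesssim_1 u$ for all $u\in\mathcal{T}$.
Now let $Z$ be the identity together with all pairs $(u,u^+)$.
This is a simulation.
The only successors of $u^+$ not matched through $Z$ are the worlds $v^-$, and $v^-\lesssim_1 v$.
By Lemma~\ref{lem::add}, $u\lesssim_2 u^+$.

Put $x:=s_0$ and $y:=s_0^+$.
The worlds reachable from $y$ have the forms $u^+$, $u^-$ and $(u,v)$.
Those of the last two forms satisfy $\Box\cm$, and any world with a successor $v^+$ also has the successor $v^-$, which has the same colors.
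Hence $y\models\Twin$.
Finally, $s_1^-$ violates (R2), so $y\not\models\Run$.
\end{proof}

\subsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm::main}]
Let $\mathcal{S}$ be the pointer system given by Lemma~\ref{lem::machine}.
Define
\[
    \chi_3:=\Box(\Run\lor\Twin)\land\Diamond\Run,\qquad \chi_{i+1}:=\neg\Box\chi_i\quad(i\geq 3).
\]
As $\Diamond\Run\in\E_3$, we have $\chi_i\in\A_{i+1}$ for all $i\geq 3$.
Put $\varphi:=\chi_k^\sharp$.

Suppose $\mathcal{M}$ halts, so that $\mathcal{S}$ is $N$-bounded for some $N$.
By Lemma~\ref{lem::bounded}, $\Run$ implies $\neg\Dom_N$.
On the other hand, $\Twin$ implies $\Dom_N$.
So, over Kripke structures, $\chi_3$ is equivalent to
\[
    \Box(\Run\lor\Twin)\land\Diamond\neg\Dom_N.
\]
This sentence is in $\A_3$, since $\Diamond\neg\Dom_N\in\E_2$.
By induction, $\chi_k$ is equivalent to some $\chi'\in\A_k$.
By Lemma~\ref{lem::upper}, $\varphi$ is equivalent over all $\ck$-models to $(\chi')^\sharp$, which has swap depth at most $k$.

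Suppose $\mathcal{M}$ does not halt, and take $x\lesssim_2 y$ as in Lemma~\ref{lem::unbounded}.
Add a world $a_3$ with the single successor $y$ and a world $b_3$ with successors $x$ and $y$, with all propositions false at both.
By Lemma~\ref{lem::add}, $a_3\lesssim_3 b_3$.
The sentence $\chi_3$ is true at $b_3$ and false at $a_3$.
Add the ladder over this pair.
By \eqref{eq::ladder}, \eqref{eq::climb} and induction,
\begin{equation}\label{eq::witness}
    b_{k+1}\lesssim_k a_{k+1},\qquad a_{k+1}\models\Box\chi_k,\qquad b_{k+1}\not\models\Box\chi_k.
\end{equation}
By Lemmas~\ref{lem::upper} and~\ref{lem::lower}, $\sw_\capped(\varphi)>k$.
\end{proof}

Even when a swap can be saved, doing so may be arbitrarily expensive.

\begin{corollary}
Let $\cls$ be rich and let $k\geq 3$ be an integer.
There is no computable function $g$ such that every sentence $\varphi$ with $\dep(\varphi)\leq k+1$ and $\sw_\cls(\varphi)\leq k$ is equivalent over $\cls$ to a sentence of swap depth at most $k$ and length at most $g(|\varphi|)$.
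\end{corollary}
\begin{proof}
Equivalence over $\capped$ is decidable, by Lemma~\ref{lem::elim} together with the decidability and the finite model property of the classical $\mu$-calculus.
Suppose $g$ exists.
Given $\mathcal{M}$, compute the sentence $\varphi$ of Theorem~\ref{thm::main}.
Then $\mathcal{M}$ halts iff $\varphi$ is equivalent over $\capped$ to a sentence of swap depth at most $k$ and length at most $g(|\varphi|)$.
Up to renaming variables and propositions which do not occur in $\varphi$, there are finitely many candidates.
Testing them all decides the halting problem.
\end{proof}

\begin{remark}
Equivalence over all $\ck$-models is decidable too.
Given a classical structure with two relations $R_1$ and $R_2$ and a fresh proposition $H$, put ${\preceq}:=R_1^*$ and $R:=R_2$.
Call a world fallible iff $H$ holds at all worlds reachable from it along $(R_1\cup R_2)^*$.
Make $P$ true at the fallible worlds and at the worlds whose $R_1^*$-successors all satisfy $P$.
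The result is a $\ck$-model, every $\ck$-model for the remaining propositions arises in this way, and each constructive connective is definable in the classical $\mu$-calculus with two modalities.
So, over $\ck$-models, the set of sentences with swap number at most $k$ is recursively enumerable.
By Theorem~\ref{thm::main}, it is $\Sigma^0_1$-complete for each integer $k\geq 3$.
\end{remark}

\section{The Classical \texorpdfstring{$\mu$}{mu}-calculus}
In this section, we work over Kripke structures only.
Let $\Un_0$ be the universal fragment of the classical $\mu$-calculus, generated from $\top$, $\bot$, variables, propositions and negated propositions by $\land$, $\lor$, $\Box$, $\mu$ and $\nu$.
Define $\Un_{k+1}$ in the same way, with the negations of the sentences in $\Un_k$ as further generators.
In negation normal form, a sentence in $\Un_k$ consists of at most $k+1$ nested layers, which use $\Box$ and $\Diamond$ in turn.
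Each layer may alternate $\mu$ and $\nu$ freely.
The only new point is that negated propositions are now free of charge.

\begin{theorem}\label{thm::classical}
For each integer $k\geq 3$, it is undecidable whether a given sentence of the classical $\mu$-calculus is equivalent to a sentence in $\Un_k$, even when the given sentence is in $\Un_{k+1}$.
\end{theorem}
\begin{proof}
We move the colors to auxiliary successors.
Let $G$ be a fresh proposition.
Given $\chi\in\A_j$, obtain $\widehat\chi\in\Un_j$ by simultaneously replacing each $P$ by $\Box(\neg G\lor P)$ and each $\Box(\cdot)$ by $\Box(G\lor\cdot)$, including the boxes inside $\Box^*$ and $\wf$.
Evaluating $\widehat\chi$ in a structure amounts to evaluating $\chi$ after reinterpreting each $P$ as $\Box(\neg G\lor P)$ and then deleting the edges into $G$-worlds.
So this operation preserves equivalence.

Let $\chi:=\Box\chi_k$, with $\chi_k$ as in the proof of Theorem~\ref{thm::main}.
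Then $\widehat\chi\in\Un_{k+1}$.
If $\mathcal{M}$ halts, $\chi$ is equivalent to a member of $\A_k$, so $\widehat\chi$ is equivalent to a member of $\Un_k$.

Otherwise, let $K$ be the structure in which \eqref{eq::witness} holds.
For each color $c$, add a world $g_c$ without successors, at which all propositions except $P_c$ are true.
Add an edge from each world colored $c$ in $K$ to $g_c$, and then make all propositions false at the old worlds.
In the resulting structure $K'$, the sentence $\widehat\chi$ holds at an old world iff $\chi$ holds there in $K$.

Let $Z_j$ be the union of the relation $\lesssim_j$ of $K$ and the identity on $K'$.
Each $Z_j$ is a simulation on $K'$ relating only worlds which satisfy the same propositions, and $Z_{j+1}^{-1}\subseteq Z_j$.
The induction in Lemma~\ref{lem::preserve} applies to these relations, and now also covers negated propositions.
So the truth sets of sentences in $\Un_k$ are closed downwards under $Z_k$.
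By \eqref{eq::witness}, the truth set of $\widehat\chi$ is not.
\end{proof}

\section{Future Work}
Our reduction needs three swaps: one to compare the successors of a world, one to say that suitable successors exist everywhere, and one to turn a separation problem into a definability problem.
Is it decidable whether the swap number over $\ck$-models is at most $k$, for $k\leq 2$?

The sentences built in Theorem~\ref{thm::main} are all strictly positive.
So the theorem does not tell us whether one can decide if a sentence has \emph{some} strictly positive equivalent, or compute finite swap numbers up to an additive constant.

Finally, our lower bounds use modal relations which are not transitive.
Do strictly positive fixed-points suffice over the models of $\mathsf{IS4}$ or $\mathsf{IS5}$?

\end{document}
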